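# Second-Order Limits for Universal Compression of Preferential Attachment Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-to-one lossless coding of unlabeled graphs from the sequential preferential attachment model. Each new vertex sends $m\ge2$ edges, whose targets are chosen proportionally to degree plus $\delta>-m$. For fixed $m$ and $\delta$, we determine the leading correction to the structural entropy in the optimal length at overflow probability $\epsilon$. It is Gaussian of order $\sqrt n$ for $\delta>0$, and Gaussian of order $\sqrt{n\log n}$, with an explicit constant, for $\delta=0$. For $\delta<0$ and all but countably many $\epsilon$, it is given by a non-Gaussian law at scale $n^{m/(2m+\delta)}$. A weighted Type Size code that knows neither $\delta$ nor $\epsilon$ attains these limits. We also prove, for every $\delta>-m$, a central limit theorem for the logarithm of the number of arrival orders consistent with the directed graph.

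## 1 Introduction

Large networks are often stored for their shape alone, so the vertex names can be discarded. The remaining unlabeled graph is called a *structure*. Its entropy describes the average storage cost. To allocate memory that suffices with probability $1-\epsilon$, one must also know how the information content fluctuates.

For memoryless sequences, the answer is the classical Gaussian second-order term [1]. Kosut and Sankar [2] attained it, together with the optimal universal third-order term, using the Type Size (TS) code. Choi and Szpankowski [3] found the entropy of Erdős–Rényi structures. Iri [4] applied the TS code to these structures, and proposed finite blocklength compression for models such as preferential attachment as a further problem.

The closest results concern the Barabási–Albert case $\delta=0$, in the variant where a vertex draws its edges independently. For $m\ge3$, Łuczak, Magner and Szpankowski [5] showed that the structural entropy is $(m-1)n\log n+O(n\log\log n)$. Ismaili Alaoui, Namrata and Wild [6] gave instance-wise bounds with error $O(n)$. Errors of this size conceal the dependence on $\epsilon$.

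We determine this dependence in the sequential model, for fixed $m\ge2$ and $\delta>-m$. Let $H_n$ be the exact structural entropy, and let $Q$ be the standard Gaussian tail function. For $\delta=0$, the optimal length in nats is

$$
H_n+\Big(m(m+1)\sum_{k>m}\frac1{k^2}\Big)^{1/2}\sqrt{n\log n}\;Q^{-1}(\epsilon)+o\big(\sqrt{n\log n}\big).
$$

This case is a critical point. The second-order term has order $\sqrt n$ when the degree exponent $3+\delta/m$ exceeds three. It is polynomially larger and non-Gaussian when the exponent is below three. Pólya urns show a similar trichotomy [7].

The difficulty is that the probability of a structure involves the number of orders in which its vertices could have arrived. This is the number of linear extensions of a random partial order. Asymptotic log-normality of this number is known for random graph orders with fixed edge probability [8], which split into consecutive pieces. We use instead a correlation decay inequality that holds for every partial order, and a flow argument that bounds the effect of redirecting edges.

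Section 2 defines the model and Section 3 the code. The results are stated in Section 4 and proved in Section 5. Section 6 lists open questions, and the appendices contain auxiliary estimates.

## 2 Preliminaries

Logarithms are natural. Fix $m\ge2$ and $\delta>-m$, and put

$$a=m+\delta>0,\qquad \theta=\frac{m}{2m+\delta}\in(0,1).$$

Positive constants $c,C$ may depend on fixed parameters, but not on $n$.

Start with $m$ parallel edges from vertex 2 to vertex 1. For $v=3,\dots,n$ and $j=1,\dots,m$ in turn, the *random edge* $e=(v,j)$ with source $v$ chooses its target $t(e)=u<v$ with probability $D_u/T_e$. Here $D_u$ is the current degree of $u$ plus $\delta$, and

$$T_e=a(v-1)+m(v-3)+j-1.$$

We call $u$ a *parent* of $v$, and $v$ a *child* of $u$. The resulting directed multigraph is $G_n$, and it has $N=m(n-2)$ random edges. Unless stated otherwise, $D_u$ denotes the final value. The list of targets is the *history*, and its probability is

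$$
\prod_e T_e^{-1}\prod_{u=1}^n\frac{\Gamma(D_u)}{\Gamma(a)}.\tag{1}
$$

The structure $S_n$ is obtained by erasing labels and directions, while keeping edge multiplicities. Let $\mathcal S(n)$ be the set of possible structures and $P$ the law of $S_n$. Put $\imath_n=-\log P(S_n)$ and $H_n=\mathbb E\,\imath_n$.

A code is an injection $\phi:\mathcal S(n)\to\{0,1\}^*$. A string of $k$ bits has length $\ell=k\log2$. We measure performance by

$$
L_n(\epsilon,\phi)=\min\{L:\mathbb P(\ell(\phi(S_n))>L)\le\epsilon\},\qquad L_n^*(\epsilon)=\min_\phi L_n(\epsilon,\phi).
$$

The minimizing code may depend on $\delta$ and $\epsilon$.

We generate $G_n$ by the standard copying construction (compare [9]). Each random edge $e=(v,j)$ independently draws a *token* $\xi_e$. The token is either a vertex $u<v$, with probability $a/T_e$ each, or an earlier random edge $f$, with probability $1/T_e$ each. We set $t(e)=u$ or $t(e)=t(f)$, respectively. This gives the correct law, because $D_u-a$ counts the random edges with target $u$.

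The *cluster* $\mathcal C_e$ consists of $e$ and all edges whose chain of copies passes through $e$. It does not depend on $\xi_e$. Resampling $\xi_e$ moves the cluster from a target $u$ to a target $u'$, and turns $G=G_n$ into a graph $G'$ with weights $D'$. The pairs $(G,u)$ and $(G',u')$ have the same law. Write $\Delta_e\Xi=\Xi(G)-\Xi(G')$. The Efron–Stein inequality states that $\operatorname{Var}\Xi\le\frac12\sum_e\mathbb E(\Delta_e\Xi)^2$.

**Lemma 1.** *(a) For $q\ge1$ and $e=(v,j)$, we have $\mathbb ED_u^q\le C_q(n/u)^{q\theta}$ and $\mathbb E|\mathcal C_e|^q\le C_q(n/v)^{q\theta}$.*

*(b) For distinct random edges $e_i=(v_i,j_i)$ and any vertices $u_i<v_i$,*

$$\mathbb P\big(t(e_i)=u_i,\ 1\le i\le k\big)\le C_k\prod_{i=1}^k \frac1{v_i}\Big(\frac{v_i}{u_i}\Big)^{\theta}.$$

*Proof.* See Appendix A. ∎

In particular, $\mathbb E\sum_uD_u^q=O(n)$ for $1\le q<1/\theta$. For nonnegative random variables $Y_u$, Hölder's inequality therefore gives

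$$
\mathbb E\sum_uY_u^q=O(n)\ \text{ for all }q\ge1
\ \Longrightarrow\ 
\mathbb E\sum_eY_{t(e)}^q\le\mathbb E\sum_uD_uY_u^q=O(n)\ \text{ for all }q\ge1.\tag{2}
$$

This applies, for example, to $Y_u=\log(D_u/a)$.

## 3 Type Size Code

### 3.1 Weighted Type Size Code

The type class $\mathcal T_S$ consists of the structures with the same degree multiset as $S$. By (1), histories of the same type are equally likely, but structures of the same type need not be. We therefore weight each structure by the number $\nu(S)$ of histories that produce it, and put $\nu(\mathcal T_S)=\sum_{S'\in\mathcal T_S}\nu(S')$.

Let $k(S)$ be the number of distinct degrees in $S$. The code $\phi_{\rm TS}$ lists the structures in increasing order of

$$\lambda(S)=\log\frac{\nu(\mathcal T_S)}{\nu(S)}+3k(S)\log(mn)$$

and assigns them the strings $\emptyset,0,1,00,\dots$. It depends only on $m$ and $n$.

**Lemma 2.** *We have $\ell(\phi_{\rm TS}(S_n))\le\imath_n+o_{\mathbb P}(\sqrt n)$. For every code $\phi$ and every $L$,*

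$$\mathbb P(\ell(\phi(S_n))\le L)\le\mathbb P(\imath_n\le L+\log n)+2/n.$$

*Proof.* At most $(mn)^{2k}$ types have $k$ distinct degrees, so $\sum_Se^{-\lambda(S)}\le\sum_{k\ge1}(mn)^{-k}\le1$. Thus $S$ has rank at most $e^{\lambda(S)}$, and its codeword has length at most $\lambda(S)$.

By (1), $P(S)\le\nu(S)/\nu(\mathcal T_S)$. Moreover, $k(S)^{q+1}\le(q+1)\sum_u\deg(u)^q$. Taking $1<q<1/\theta$ shows that $k(S_n)\log n=o_{\mathbb P}(\sqrt n)$, which proves the first claim.

The second claim is the usual counting converse [1]. At most $2e^L$ structures have length at most $L$, and those with information above $L+\log n$ have total probability at most $2/n$. ∎

### 3.2 Weight of a Structure

For an acyclic digraph $G$ on $n$ vertices, let $\operatorname{ext}(G)$ count its linear extensions, that is, the vertex orders in which parents precede children. Its order polytope [10] is

$$\mathcal P(G)=\{x\in[0,1]^n:\ x_p\le x_w\text{ whenever $p$ is a parent of }w\}.$$

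Each linear extension contributes a simplex of volume $1/n!$. Define

$$
F(G)=-\log\operatorname{vol}\mathcal P(G)=\log\frac{n!}{\operatorname{ext}(G)},\qquad
\Phi(G)=F(G)-\sum_u\log\Gamma(D_u).
$$

The next lemma builds on the counting of admissible labelings in [5]. Let

$$
b_n=\begin{cases}\sqrt n,&\delta>0,\\ \sqrt{n\log n},&\delta=0,\\ n^\theta,&\delta<0.\end{cases}
$$

**Lemma 3.** *There are numbers $c_n=(m-1)n\log n+O(n)$ such that $\|\imath_n-c_n-\Phi(G_n)\|_2=o(b_n)$.*

*Proof.* See Appendix B. ∎

## 4 Main Result

**Theorem 4.** *Fix $m\ge2$ and $\delta>-m$. There is a centered random variable $W$ with variance $\sigma^2\in(0,\infty)$ such that*

$$\frac{\imath_n-H_n}{b_n}\Rightarrow W,\qquad \operatorname{Var}\imath_n\sim\sigma^2b_n^2 .$$

1. *If $\delta>0$, then $W$ is Gaussian.*
2. *If $\delta=0$, then $W$ is Gaussian and $\sigma^2=m(m+1)\sum_{k>m}k^{-2}$.*
3. *If $\delta<0$, then $W$ is the series (10) below, and it is not Gaussian.*

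*Suppose that $\epsilon\in(0,1)$ and that $W$ has a unique $(1-\epsilon)$-quantile $Q_W^{-1}(\epsilon)$. Then $L_n^*(\epsilon)$ and $L_n(\epsilon,\phi_{\rm TS})$ both equal*

$$H_n+b_nQ_W^{-1}(\epsilon)+o(b_n).\tag{3}$$

For $\delta\ge0$, the quantile is unique for every $\epsilon$ and equals $\sigma Q^{-1}(\epsilon)$. For $\delta<0$, it is unique for all but countably many $\epsilon$.

The number of arrival orders has no such phase transition.

**Theorem 5.** *For every $m\ge2$ and $\delta>-m$, there is $\sigma_F\in(0,\infty)$ such that*

$$\frac{\log\operatorname{ext}(G_n)-\mathbb E\log\operatorname{ext}(G_n)}{\sqrt n}\Rightarrow\mathcal N(0,\sigma_F^2),$$

*with convergence of variances.*

## 5 Proof of Theorems

### 5.1 Correlation Decay on the Order Polytope

Let $\mu_G$ be the uniform law on $\mathcal P(G)$. We also write $\mu_G(f)$ for expectations. Let $X_1<\dots<X_n$ be uniform order statistics on $[0,1]$, independent of all tokens. A sample from $\mu_G$ is obtained by placing $X$ along a uniform linear extension. In particular, its coordinates are a rearrangement of an i.i.d. uniform sample.

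Given its isomorphism class as a digraph, $G_n$ is uniform over the labeled versions in which parents precede children (see Appendix B). Each version arises from the same number of linear extensions. Hence every nonnegative function $\Psi(G,x)$ that is invariant under relabeling satisfies the Bayes, or Nishimori, identity

$$\mathbb E\,\Psi(G_n,X)=\mathbb E\,\mu_{G_n}\big(\Psi(G_n,\cdot)\big).\tag{4}$$

We use the continuous Holley and FKG inequalities [11]. Let $K,K'\subset\mathbb R^d$ be bounded sets of positive volume.

- If $x\wedge x'\in K$ and $x\vee x'\in K'$ for all $x\in K$ and $x'\in K'$, then the uniform law on $K'$ stochastically dominates that on $K$.
- If $K$ is closed under $\wedge$ and $\vee$, then bounded nondecreasing functions are nonnegatively correlated under its uniform law.

Shepp [12] applied FKG to linear extensions, and the covariance comparison in the next proof follows Newman [13].

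**Lemma 6.** *Let $G$ be any finite acyclic digraph and $B$ a set of vertices. Let $f:\mathbb R^B\to\mathbb R$ be $L$-Lipschitz in the supremum norm. For $r\ge1$, let $g_r$ be the conditional expectation of $f$ under $\mu_G$, given the coordinates at undirected distance at least $r$ from $B$.*

*Then $g_r$ depends only on $f$, the radius-$r$ neighborhood of $B$, and the coordinates at distance exactly $r$. It is $3L|B|$-Lipschitz on the interior of $\mathcal P(G)$, and*

$$\operatorname{Var}_{\mu_G}g_r\le 2L^2|B|^3/r .$$

*Proof.* Let $\partial_r$ be the set of vertices at distance $r$ from $B$. Conditionally, the coordinates at distance less than $r$ are uniform on a set $K(x)$. This set is defined by the order constraints among them, and by lower and upper bounds that are maxima or minima of $0$, $1$ and coordinates in $\partial_r$. This proves the first claim.

Assume first that $f$ is nondecreasing. If $x\le x'+\eta$ on $\partial_r$, where $\eta\ge0$, then $K(x)$ and $K(x')+\eta\mathbf 1$ satisfy Holley's condition. Hence $g_r(x)\le g_r(x')+L\eta$. So $g_r$ is nondecreasing and $L$-Lipschitz.

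It follows that $L\sum_{b\in B}x_b-f$ and $L\sum_{w\in\partial_r}x_w-g_r$ are nondecreasing. Two applications of FKG give

$$\operatorname{Var}g_r=\operatorname{Cov}(f,g_r)\le L^2\sum_{b\in B}\sum_{w\in\partial_r}\operatorname{Cov}(x_b,x_w).\tag{5}$$

All covariances between coordinates are nonnegative. The sum of all coordinates is independent of the linear extension. Thus $\operatorname{Cov}(x_b,\sum_wx_w)$ is an average over $k$ of

$$\operatorname{Cov}\Big(X_k,\sum_jX_j\Big)=\frac{k(n+1-k)}{2(n+1)(n+2)}\le\frac18 .$$

Since $\operatorname{Var}g_r$ is nonincreasing in $r$, summing (5) over the radii $1,\dots,r$ gives $\operatorname{Var}g_r\le L^2|B|/(8r)$.

A general $f$ is the difference of the nondecreasing functions $f+L\sum_Bx_b$ and $L\sum_Bx_b$. Their Lipschitz constants are at most $2L|B|$ and $L|B|$, and the stated bounds follow. ∎

### 5.2 The Effect of One Token

An early token controls polynomially many edges. Nevertheless, the effect of a token on $F$ has bounded moments on average.

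**Lemma 7.** *For every $q\ge1$, $\sum_e\mathbb E|\Delta_eF|^q=O(n)$. In particular, $\operatorname{Var}F(G_n)=O(n)$.*

*Proof.* Use the coordinates $y_v=-\log x_v$. Add an auxiliary child $0$ of every vertex, with $y_0=0$. For a real vector $s$ indexed by the parent–child pairs, define

$$Z_G(s)=\int_{\mathbb R^n}e^{-\sum_vy_v}\,\mathbf 1\{y_p-y_w\ge s_{pw}\text{ for all pairs }(p,w)\}\,dy .$$

This is finite and positive, and $Z_G(0)=e^{-F(G)}$. Marginals of log-concave functions are log-concave [14], so $\log Z_G$ is concave. Let $-\rho$ be its supergradient at $0$ of least Euclidean norm, a choice that respects relabeling. Then

$$Z_G(s)\le Z_G(0)\,e^{-\rho\cdot s}\quad\text{for all }s.\tag{6}$$

Monotonicity of $Z_G$ gives $\rho\ge0$. By (6), $\mu_G(y_p-y_w\ge t)\le e^{-t\rho_{pw}}$ for $t\ge0$, so $\mu_G(y_p-y_w)\le1/\rho_{pw}$.

Now let $s$ equal $t$ on the pairs $(u,w)$, $-t$ on the pairs $(p,u)$, and zero elsewhere. Translating $y_u$ shows that $Z_G(s)=e^{-t}Z_G(0)$. Since $t$ may have either sign, (6) forces the flow identity

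$$\rho(u):=\sum_{w\text{ child of }u}\rho_{uw}=1+\sum_{p\text{ parent of }u}\rho_{pu}.\tag{7}$$

*Moments of the flow.* Fix $k$, and suppose that $\rho(u)\ge R\ge2(2m)^k$. By (7), some parent $p$ of $u$ has $\rho(p)\ge\rho_{pu}\ge\rho(u)/(2m)$. Iterating gives a directed path $u=u_0\to\dots\to u_k$ with

$$\mu_G(y_{u_k}-y_u)\le \beta/2,\qquad \beta=2k(2m)^k/R .$$

By Markov's inequality and (4),

$$\mathbb E\,\#\{u:\rho(u)\ge R\}\le2\sum_u\mathbb P\big(\text{some $k$-edge path from $u$ has }X_{u_k}\ge e^{-\beta}X_u\big).$$

Let $J$ count the vertices $z<u$ with $X_z\ge e^{-\beta}X_u$. It is independent of $G_n$ and has law $\operatorname{Bin}(u-1,1-e^{-\beta})$. Thus $\mathbb E\binom Jk\le(u\beta)^k$.

Given $J$, the probability of such a path is at most $C_k\binom Jku^{-k}$. For $u\ge6$ and $J\le u/2$, this follows from Lemma 1(b) and a union bound. In the other cases, either $J<k$ and there is no path, or the bound exceeds one for a suitable $C_k$.

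Consequently $\mathbb E\,\#\{u:\rho(u)\ge R\}\le C_knR^{-k}$. As $k$ is arbitrary, $\mathbb E\sum_u\rho(u)^q=O(n)$ for every $q$.

*Moving a cluster.* Let $G'$ arise from $G$ by moving a cluster from $u$ to $u'$, and put $t=2\mu_{G'}(y_{u'})$. At least half of the mass of $\mu_{G'}$ has $y_{u'}\le t$. Such a point satisfies every constraint of $G$, except possibly those of the moved edges. For these it satisfies $y_u-y_w\ge-y_{u'}\ge-t$.

By (6), therefore, $\frac12Z_{G'}(0)\le Z_G(0)e^{t\rho(u)}$. In other words,

$$F(G)-F(G')\le\log2+2\rho(u)\,\mu_{G'}(y_{u'}).$$

The same holds with the two graphs exchanged. Finally, $\sum_z\mu_G(y_z)^q\le\sum_z\mu_G(y_z^q)=n\,\Gamma(q+1)$ for every $G$. The lemma now follows from Cauchy–Schwarz and (2). ∎

### 5.3 The Cases $\delta\le0$

Let $\psi=\Gamma'/\Gamma$, $h(D)=D\psi(D+1)$ and $\Lambda=\sum_uh(D_u)$. Then $h(D+1)-h(D)=\psi(D+1)+1$. The function $g(D)=\log\Gamma(D)-h(D)+D$ therefore satisfies

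$$|g(D+1)-g(D)|=|\log D-\psi(D+1)|\le\log\frac{D+1}{D}.$$

Hence $|\Delta_e\sum_zg(D_z)|\le\log(D_u/a)+\log(D'_{u'}/a)$. The sum $\sum_zD_z$ is deterministic. Efron–Stein, (2) and Lemma 7 give

$$\operatorname{Var}(\Phi+\Lambda)=O(n).\tag{8}$$

For $\delta\le0$ this is $o(b_n^2)$, so it suffices to study $-\Lambda$.

Using the weights just before $e=(v,j)$ is placed, define

$$\Lambda_e=\sum_{u<v}h(D_u),\qquad z_e=\psi(D_{t(e)}+1)-\Lambda_e/T_e .$$

The $z_e$ are martingale differences, and $|z_e|\le C\log v$. The next value of $\Lambda_e$ is $(1+1/T_e)\Lambda_e+z_e$ plus a deterministic number.

Put $\Pi_e=\prod_{f\le e}(1+1/T_f)$. Since $T_e=(m+a)v+O(1)$, we have $\Pi_e\sim c_*v^\theta$ for some $c_*>0$. Solving the recursion gives

$$\Lambda-\mathbb E\Lambda=\Pi_{(n,m)}\sum_ez_e/\Pi_e.\tag{9}$$

*The case $\delta<0$.* Here $\theta>1/2$, so $\sum_vv^{-2\theta}\log^2v<\infty$. Running the process indefinitely, we find that $-(\Lambda-\mathbb E\Lambda)/n^\theta$ converges in $L^2$ to

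$$W=-c_*\sum_ez_e/\Pi_e.\tag{10}$$

The edge $(3,2)$ chooses between the weights $a$ and $a+1$. Thus $z_{(3,2)}$ is nonconstant, and $\operatorname{Var}W>0$.

For each $k$, the terms of (10) with source at most $k$ have a bounded sum. Applying Hoeffding's lemma to the other terms gives

$$\log\mathbb Ee^{sW}\le C_k|s|+Cs^2\sum_{v>k}v^{-2\theta}\log^2v .$$

So $\log\mathbb Ee^{sW}=o(s^2)$ as $|s|\to\infty$. No nondegenerate Gaussian has this property.

*The case $\delta=0$.* The expected proportion of vertices of degree $k\ge m$ tends to $2m(m+1)/(k(k+1)(k+2))$ [15]. The proportion also converges in probability, by Efron–Stein, because one token affects at most two degrees.

Hence the conditional law of the degree of the chosen target converges in probability to the size-biased law

$$\mathbb P(D^*\ge k)=\frac{m+1}{k+1},\qquad k\ge m.$$

The bound $\mathbb E\sum_uD_u^{3/2}=O(v)$ at time $v$ gives uniform integrability. Therefore the conditional variance of $z_e$ tends in $L^1$, as $v\to\infty$, to the variance of

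$$Y=\psi(D^*+1)-\psi(m+1)=\sum_{k>m}\frac{\mathbf 1\{D^*\ge k\}}k .$$

We have $\mathbb EY=1$ and

$$\mathbb EY^2=(m+1)\sum_{k>m}\Big(\frac1{k^2(k+1)}+\frac2{k(k+1)}\Big)=1+(m+1)\sum_{k>m}\frac1{k^2}.$$

The squared coefficient of $z_e$ in (9) is $(1+o(1))n/v$ as $v\to\infty$, and each $v$ has $m$ edges. The sum of the conditional variances, divided by $n\log n$, thus tends in $L^1$ to $m(m+1)\sum_{k>m}k^{-2}$. Every term of (9) is $O(\sqrt n)=o(b_n)$. The martingale central limit theorem (Appendix D) gives the Gaussian limit, and the variances converge.

### 5.4 Gaussian Limits at Scale $\sqrt n$

Let $\Xi$ be either $F$, with any $\delta>-m$, or $\Phi$, with $\delta>0$. For some $q>2$,

$$\sum_e\mathbb E|\Delta_e\Xi|^q=O(n).\tag{11}$$

For $F$ this is Lemma 7. For $\Phi$, use in addition

$$\Big|\Delta_e\sum_z\log\Gamma(D_z)\Big|\le|\mathcal C_e|\big(\log(D_u/a)+\log(D'_{u'}/a)\big).$$

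Hölder's inequality, Lemma 1(a) and (2) then give (11) for $2<q<1/\theta$.

We follow the martingale method for stabilizing functionals [16]. Let $\xi^1,\dots,\xi^4$ be independent copies of the token sequence $\xi^0=\xi$, and put

$$\Delta_e^l=\Xi(\xi^0_{\le e},\xi^l_{>e})-\Xi(\xi^0_{<e},\xi^l_{\ge e}).$$

Each $\Delta_e^l$ has the law of $\Delta_e\Xi$. Also, $d_e=\mathbb E[\Delta_e^l\mid\xi^0]$ is the Doob martingale difference of $\Xi$.

**Lemma 8.** *Let $\mathbf e,\mathbf f$ be independent uniform random edges, independent of the tokens. Then $(\Delta^1_{\mathbf e},\Delta^2_{\mathbf e})$ and $(\Delta^3_{\mathbf f},\Delta^4_{\mathbf f})$ converge jointly in law to two independent copies of one random pair.*

*Proof.* Form the *token graph* on $[n]$ as follows. For each $l\in\{0,\dots,4\}$ and each random edge $(v,j)$, draw an arc from $v$ to $z$ if $\xi^l_{(v,j)}$ is the vertex $z$ or an edge $(z,i)$. Color the arc $(l,j,i)$, with $i=0$ for a vertex token. Give each vertex $v$ the mark $\tau_v=v/(n+1)$.

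Let $\mathcal B_R(\mathbf e)$ be the marked, colored ball formed by the arcs incident to vertices at distance less than $R$ from the source of $\mathbf e$. It also records the index $j$ of $\mathbf e$. Appendix C shows that $\mathcal B_R(\mathbf e)$ and $\mathcal B_R(\mathbf f)$ converge to independent copies of a limiting ball.

Call a sequence of random variables $Y_n$ *local* if, for every $\eta>0$, there are $R$ and a function $\varphi$, continuous in the marks at almost every limiting ball, such that

$$\limsup_n\mathbb P\big(|Y_n-\varphi(\mathcal B_R(\mathbf e))|>\eta\big)\le\eta .$$

By the continuous mapping theorem and approximation, local variables converge jointly in law. Those attached to $\mathbf e$ and to $\mathbf f$ are asymptotically independent. It therefore suffices to show that each $\Delta^l_{\mathbf e}$ is local.

Let $G,G'$ be the two graphs in $\Delta^l_{\mathbf e}$. Let $u,u'$ be the two targets of $\mathbf e$, and let $U$ be the set of sources of its cluster. By Appendix C, for each fixed $r$, a sufficiently large ball reveals the marked radius-$r$ neighborhoods of $U\cup\{u,u'\}$ in both graphs, with probability arbitrarily close to one. So the change in $\sum_z\log\Gamma(D_z)$ is local.

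For the change in $F$, put $A(z,U)=\{x:x_z\le\min_{w\in U}x_w\}$. Since $\mathcal P(G)\cap A(u',U)=\mathcal P(G')\cap A(u,U)$,

$$F(G)-F(G')=\log\mu_G(A(u',U))-\log\mu_{G'}(A(u,U)).\tag{12}$$

By symmetry, it is enough to show that $\mu_G(A(u',U))$ is local and bounded away from zero in probability.

Let $E_M$ be the event that the source of $\mathbf e$ is at least $n/M$ and that $D_u,D_{u'}\le M$ in $G$. By Appendix C, $\liminf_n\mathbb P(E_M)\to1$ as $M\to\infty$. We claim that every nonnegative $\Psi$ that is invariant under relabeling satisfies

$$
\mathbb E\big[\Psi(G,X,u',U);E_M\big]\le C_M\sup_{H,\ 1\le|U_0|\le M}\ \frac1n\sum_z\mu_H\big(\Psi(H,\cdot,z,U_0)\big),\tag{13}
$$

where $H$ ranges over the possible values of $G_n$.

Indeed, given the tokens defining $G$, the edge $\mathbf e$ has a specified target $p$ with probability at most $D_p/N$. Given also $\mathbf e$, the fresh token yields $u'=z$ with probability at most $D_z/T_{\mathbf e}$. The set $U$ consists of children of $u$. Hence the left side of (13) is at most

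$$\frac{C_M}{n^2}\,\mathbb E\sum_{p:\,D_p\le M}\ \sum_{\emptyset\ne U_0\subseteq\text{children}(p)}\ \sum_z\Psi(G,X,z,U_0).$$

This triple sum is invariant under relabeling, so (4) proves (13).

We apply (13) three times.

*First*, take $\Psi=\mathbf 1\{x\in A(z,U_0),\ \mu_H(A(z,U_0))\le\eta\}$. The vertex $u'$ precedes every vertex of $U$, so $X\in A(u',U)$ always. Thus

$$\mathbb P\big(\mu_G(A(u',U))\le\eta,\ E_M\big)\le C_M\eta ,$$

which is the required lower bound in probability.

*Second*, let $f_{z,U_0}(x)=\min\{1,(\min_{U_0}x_w-x_z)_+/\eta\}$. This function is $2/\eta$-Lipschitz, and

$$0\le\mathbf 1_{A(z,U_0)}-f_{z,U_0}\le\sum_{w\in U_0}\mathbf 1\{|x_w-x_z|\le\eta\}.$$

The coordinates are a rearranged uniform sample. By Glivenko–Cantelli, the average over $z$ of the right side has expectation at most $M(2\eta+o(1))$, uniformly in $H$ and $U_0$. Taking $\Psi=\mu_H(\mathbf 1_{A(z,U_0)}-f_{z,U_0})$ gives

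$$\mathbb E\big[|\mu_G(A(u',U))-\mu_G(f_{u',U})|;E_M\big]\le C_M\eta+o(1).$$

*Third*, let $g_r$ be the conditional expectation in Lemma 6 for $f_{z,U_0}$ and $B=U_0\cup\{z\}$. Take $\Psi=(g_r(x)-\mu_H(f_{z,U_0}))^2$. Then

$$\mathbb E\big[(g_r(X)-\mu_G(f_{u',U}))^2;E_M\big]\le C_{M,\eta}/r .$$

Since $\max_v|X_v-\tau_v|\to0$ in probability, the Lipschitz bound in Lemma 6 lets us replace $g_r(X)$ by $g_r(\tau)$. The latter is a continuous function of the marked radius-$r$ neighborhood.

Choosing $M$ large, then $\eta$ small, and then $r$ large shows that $\mu_G(A(u',U))$ is local. By (12), so is the change in $F$. ∎

Let $V_n=N^{-1}\sum_ed_e^2$. Write $[x]_M$ for $x$ clipped to $[-M,M]$, and define $V_n^M$ using $\mathbb E[[\Delta_e^l]_M\mid\xi^0]$ in place of $d_e$. Conditional independence gives

$$
\mathbb EV_n^M=\mathbb E\,[\Delta^1_{\mathbf e}]_M[\Delta^2_{\mathbf e}]_M,\qquad
\mathbb E(V_n^M)^2=\mathbb E\,[\Delta^1_{\mathbf e}]_M[\Delta^2_{\mathbf e}]_M[\Delta^3_{\mathbf f}]_M[\Delta^4_{\mathbf f}]_M .
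$$

By Lemma 8, $V_n^M$ converges in $L^2$ to a constant. By (11), $\sup_n\mathbb E|V_n-V_n^M|\to0$ as $M\to\infty$. Hence $n^{-1}\sum_ed_e^2$ converges in $L^1$ to a constant $\sigma_\Xi^2$.

Estimate (11) also gives $\mathbb E\max_ed_e^2=O(n^{2/q})=o(n)$. By Appendix D,

$$\frac{\Xi-\mathbb E\Xi}{\sqrt n}\Rightarrow\mathcal N(0,\sigma_\Xi^2),\qquad \frac{\operatorname{Var}\Xi}n\to\sigma_\Xi^2.\tag{14}$$

### 5.5 Positivity of the Variance

Take $n$ large. For $e=(v,j)$ with $v>n/2$, and for $n/4\le u\le n/2$, put

$$\gamma_{e,u}=\mathbb E[\Xi\mid\xi_e=u]-\mathbb E[\Xi\mid\xi_e=(u,1)].$$

The tokens are independent, and each value has probability at least $c/n$. Therefore

$$\operatorname{Var}\Xi\ge\sum_e\operatorname{Var}\mathbb E[\Xi\mid\xi_e]\ge\frac cn\sum_{e,u}\gamma_{e,u}^2 .$$

By Cauchy–Schwarz, it suffices to prove $\sum_{e,u}\gamma_{e,u}\ge cn^2$.

Fix all the other tokens, and let $G^{(1)},G^{(2)}$ be the graphs with $\xi_e=u$ and $\xi_e=(u,1)$. The cluster points to $u$ in the first graph, and to the parent $p=t((u,1))$ of $u$ in the second. Thus $\mathcal P(G^{(1)})\subseteq\mathcal P(G^{(2)})\cap\{x_u\le x_v\}$, which gives

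$$F(G^{(1)})-F(G^{(2)})\ge\mu_{G^{(2)}}(x_u>x_v)\ge0.\tag{15}$$

*The case $\Xi=F$.* If $u$ has no children, then $x_u$ is conditionally uniform on an interval with right endpoint 1. In that case $\mu(x_u>x_v)\ge\mu(1-x_v)$.

Given $\xi_e=(u,1)$, the probability that no edge draws the vertex token $u$ is bounded below. So the expected number of edges $e$ in our range that copy $(u,1)$, for a childless $u$ in our range, is at least $cn$.

In any graph, $\sum_v\mu(x_v\ge1-2\eta)=2\eta n$. By Markov's inequality, at most $4\eta n$ vertices have $\mu(1-x_v)\le\eta$. It follows from (15) that

$$\sum_{e,u}\gamma_{e,u}/T_e\ge\eta(c-4m\eta)n .$$

A small fixed $\eta$ gives the required bound.

*The case $\Xi=\Phi$.* Let $k=|\mathcal C_e|$, and let $D^-$ denote the weights with the cluster removed. Write $x^{(k)}=x(x+1)\cdots(x+k-1)$. By (15),

$$\gamma_{e,u}\ge\mathbb E\log(D_p^-)^{(k)}-\mathbb E\log(D_u^-)^{(k)}.$$

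Exchange the vertex tokens $u$ and $p$ in every choice $\xi_f$ with $f\ne e$ and source greater than $u$. This preserves the law of the tokens and the value of $k$.

After the exchange, $p$ receives all the edges outside the cluster that previously went to $u$, as well as $(u,1)$. So the new $D_p^-$ is at least the old $D_u^-+1$. By Jensen's inequality and Lemma 1(a),

$$\gamma_{e,u}\ge\mathbb E\log(1+k/D_u^-)\ge\log(1+1/\mathbb ED_u)\ge c .$$

### 5.6 Completion of the Proofs

Theorem 5 is (14) for $\Xi=F$, together with Section 5.5.

Sections 5.3–5.5 give the limit law and variance of $(\Phi-\mathbb E\Phi)/b_n$ in all three regimes. Lemma 3 transfers both to $\imath_n$.

Finally, let $s$ be a continuity point of the law of $W$. If $s>Q_W^{-1}(\epsilon)$, the first part of Lemma 2 gives $L_n(\epsilon,\phi_{\rm TS})\le H_n+sb_n$ for large $n$. If $s<Q_W^{-1}(\epsilon)$, its second part gives $L_n^*(\epsilon)>H_n+sb_n$ for large $n$. This proves (3), and with it Theorem 4. ∎

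## 6 Conclusion and Future Work

We found the limit law of the information content of sequential preferential attachment structures with $m\ge2$, and a universal code attaining the resulting second-order length. The arrival orders always contribute Gaussian fluctuations of order $\sqrt n$. The transition at degree exponent three comes from the degrees.

Several questions remain. Formula (3) is centered at the exact entropy, and we have not expanded $H_n$ itself to accuracy $o(b_n)$. For $\delta>0$, our dispersion constant is given as a limit and not in closed form. The third-order cost of not knowing $\delta$ is also open, and we have not considered the computational cost of the code.

## Appendices

### A Proof of Lemma 1

We use the standard rising factorial martingales. Both $D_u$ and $|\mathcal C_e|$ are processes $Y$ that increase by one at step $f$ with probability $Y/T_f$. Each such step multiplies $\mathbb EY^{(k)}$ by $1+k/T_f\le(1+1/T_f)^k$. The product of $1+1/T_f$ over sources between $u$ and $v$ is $O((v/u)^\theta)$. This proves (a) for integer $q$, and Jensen's inequality gives the other cases.

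For (b), let $k_u$ count the prescribed edges to $u$ that have not yet been placed. Set $D_u=a$ before $u$ arrives. Track $\prod_uD_u^{(k_u)}$, multiplied by the indicator that all prescribed edges so far have the required targets. This quantity starts at a constant bounded in terms of $k$, and ends at the indicator of the event in (b).

A prescribed step $f$ multiplies its expectation by $1/T_f$. Any other step $f$, with source $v$, multiplies it by

$$1+\frac1{T_f}\sum_{u<v}k_u\le(1+1/T_f)^{\sum_{u<v}k_u}.$$

Multiplying these factors proves (b). ∎

### B Proof of Lemma 3

Let $\vec S_n$ be the isomorphism class of $G_n$ as a digraph. Two acyclic orientations with the same out-degrees coincide, since otherwise the edges on which they differ would contain a directed cycle. Thus a structure and a choice of vertex 1 determine the orientation.

Each structure therefore corresponds to at most $n$ directed structures. The conditional information of $\vec S_n$ given $S_n$ exceeds $\log n+s$ with probability at most $e^{-s}$, so its $L^2$ norm is $O(\log n)$.

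The directed structure of $G$ has $\operatorname{ext}(G)/|\operatorname{Aut}G|$ labeled versions in which parents precede children. Let $m_{vu}$ be the number of edges from $v$ to $u$. Each version comes from $\prod_{v\ne1}(m!/\prod_um_{vu}!)$ histories, all with probability (1). In particular, the versions are equally likely. The information of $\vec S_n$ is therefore

$$c_n+\Phi(G_n)+\log|\operatorname{Aut}G_n|+\sum_{v,u}\log m_{vu}!,\tag{16}$$

where

$$c_n=\sum_e\log T_e+n\log\Gamma(a)-\log n!-(n-1)\log m!=(m-1)n\log n+O(n).$$

Call two vertices *twins* if they have the same multiset of parents. Let $Y$ count the vertices that have a twin or a repeated parent. Under an automorphism, the image of a vertex without a twin is determined by the images of its parents. Hence $|\operatorname{Aut}G_n|\le n^Y$, and the last two terms of (16) are $O(Y\log n)$.

Put $\alpha=\max(\theta,3/5)$ and $K=n^{2-1/\alpha}$, so that $K^\alpha=n^{2\alpha-1}$. Lemma 1(b) remains true with $\alpha$ in place of $\theta$. Summing that bound over all placements of the following patterns gives:

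- A vertex $v\ge3$ with a repeated parent: $O(n^{2\alpha-1})$.
- A vertex with distinct parents $p,q$ such that $pq\le K$: $O(n^{2\alpha-1}K^{1-\alpha}\log n)$.
- Two vertices with distinct common parents $p,q$ such that $pq>K$: $O(n^{4\alpha-2}K^{1-2\alpha}\log n)$.

Each of these is $O(K\log n)$.

Let $J$ be the largest number of occurring patterns with pairwise disjoint sets of sources. Two such patterns use distinct edges, so Lemma 1(b) also gives $\mathbb EJ(J-1)=O(K^2\log^2n)$.

A class of $s\ge2$ twins without repeated parents supplies at least $\lfloor s/2\rfloor\ge s/3$ such patterns. Hence $Y\le1+3J$. The last two terms of (16) thus have $L^2$ norm $O(K\log^2n)$.

This is $o(b_n)$. Indeed, $K=n^{1/3}$ when $\theta\le3/5$, and $2-1/\theta<\theta$ otherwise. ∎

### C Local Limit of the Token Graph

This is an elementary analogue of the local limit in [15]. Put $\pi_0=a/(m+a)$, and $\pi_i=1/(m+a)$ for $1\le i\le m$. The limiting tree has a root with a uniform mark in $(0,1)$ and a uniform index in $[m]$. A vertex with mark $t$ independently receives the following arcs.

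- For each $(l,j)$, it has one outgoing arc. The arc has index $i$ with probability $\pi_i$, and its endpoint has a uniform mark in $(0,t)$. An outgoing arc through which the vertex was discovered is not drawn again.
- For each color $(l,j,i)$, it has new incoming arcs from a Poisson process of marks with intensity $\pi_i\,ds/s$ on $(t,1)$.

Every ball of this tree is almost surely finite.

Fix a possible colored tree-shaped ball, and assign distinct labels in $[\eta n,n]$ to its vertices, decreasing along arcs. The root and its index are selected with probability $1/N$. A specified arc of index $i$ from $v$ has probability $(1+o(1))\pi_i/v$. By independence, the probability that no further arc enters an interior vertex is

$$(1+o(1))\prod_{z\text{ interior}}(z/n)^{5m}.$$

These are the factors in the density of the limiting ball. Summing over labels gives Riemann sums for that density, with the same symmetry factors on both sides. The limiting densities have total mass one, so letting $\eta\to0$ proves convergence in law.

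For two disjoint balls, the same computation gives the product of the two densities. These products again have total mass one, which proves asymptotic independence.

It remains to recover neighborhoods in $G$ and $G'$. The target of an edge is found by following arcs forward until an index $0$ appears. In the limit this search ends almost surely, because each fresh arc has index $0$ with probability $\pi_0>0$.

The cluster of an edge, and the edges entering a vertex, are found by following arcs backward. This search also ends almost surely. A fresh backward search from mark $t$ is dominated by a branching process of expected total size $t^{-5m}$.

The token sequence to use at each step is decided by comparing the edge with $\mathbf e$. This comparison is almost surely unchanged by small perturbations of the marks.

A radius-$r$ neighborhood of $U\cup\{u,u'\}$ in either graph requires finitely many such searches. The limiting probability that they all finish inside $\mathcal B_R(\mathbf e)$ therefore tends to one as $R\to\infty$. ∎

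### D Martingale Central Limit Theorem

We use the following forms of [17, Theorem 3.2 and Corollary 3.1]. Let $(Y_{n,i})$ be a square-integrable martingale difference array, and let $s^2\ge0$ be a constant. Then $\sum_iY_{n,i}\Rightarrow\mathcal N(0,s^2)$ under either of these conditions:

1. $\sum_iY_{n,i}^2\to s^2$ in probability, and $\mathbb E\max_iY_{n,i}^2\to0$.
2. The sum of the conditional variances tends to $s^2$ in probability, and $\max_i|Y_{n,i}|$ is bounded by a deterministic sequence tending to zero.
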